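# Learning large rate laws in bimolecular kinetic systems: Sharp limits of replication

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalKinetiX aims to recover the rate law of a target variable from a fixed number of experiments as measurements accumulate. We determine how fast that rate law may grow with the number $N$ of measurements. We assume that the covariates follow a mass-action network whose reactions are at most bimolecular, have bounded speed and create no mass. The target does not act back on them, the noise is Gaussian, and the number and durations of the experiments are fixed.

The largest number of identifiable terms is then asymptotically $\frac12C\log N$ if the rate constants are unknown, and $C(\log N)^2/(8\log2)$ if they are known and equal. The constant $C$ is a sum, over the experiments, of explicit ratios of elliptic integrals. Above these thresholds every procedure fails on some rate law with probability tending to one, even if it designs the networks adaptively. Below them, we construct networks in which linear rate laws can be recovered from noisy covariates.

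## Introduction

Time-course experiments are a main source of evidence about which species drive a chemical or biological process. Pfister, Bauer and Peters (2019) introduced CausalKinetiX, which searches for a rate law of one target variable that is invariant across experiments. Their consistency theorem fixes the models and the number of experiments, and lets the numbers of replicates and time points grow. Its conclusion about causal parents requires the invariant rate law to be unique. In a simulation with a fixed total number of observations, they also find that spreading the observations over more experiments helps. Their analysis leaves open how large a rate law a given set of experiments can support, and how many replicates it takes to replace an experiment.

Without noise, few experiments suffice under generic conditions (Sontag, 2002; Boullé et al., 2026). Pan and Bölcskei (2026) give stability and sample complexity bounds for classes of equations observed over a set of initial conditions. With noise and few trajectories, kinetic models are typically ill-conditioned (Gutenkunst et al., 2007; Feng et al., 2026), although complementary experiments can help (Apgar et al., 2010).

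The closest earlier work is that of Quinn et al. (2019). They assume that model predictions are bounded and analytic in a given ellipse, and deduce that the widths of the prediction set decay geometrically. For a fixed design, such bounds already imply a limit of order $\log N$ on the number of parameters. They do not determine the constant for reaction networks, or show that any network attains this order.

Here we find the exact constants, prove that adaptive design cannot improve them, and construct networks that attain them. The lower bounds hold for every network in the class, whatever its number of species. We start from the series that Wild (1951) introduced for the Boltzmann equation. It expresses every bimolecular trajectory through the trajectory of one particular network, which reduces the problem to approximation in the unit disc. There we use the classical links between widths, capacity and Blaschke products (Widom, 1972; Fisher and Micchelli, 1980), and the entropy method of Kolmogorov and Tikhomirov (1959), which Mandache (2001) applied to inverse problems.

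## Results

**Covariates that obey mass action.** Consider a network whose reactions have one or two reactant molecules and create no mass. Its vector of mass fractions lies in a probability simplex $\Delta$ and satisfies

$$\dot X_t=\Lambda\big(Q(X_t,X_t)-X_t\big),\tag*{[1]}$$

where $Q$ is bilinear and maps $\Delta\times\Delta$ into $\Delta$ (Methods). We call $\Lambda>0$ the collision rate. It bounds the rate at which any one molecule reacts. The Maillard network simulated by Pfister et al. is of this type. As in their mass-action models, the target satisfies

$$\dot Y_t=g_\theta(X_t):=\sum_{j=1}^q\theta_jg_j(X_t),\tag*{[2]}$$

where the candidate terms $g_j$ are distinct monomials of degree one or two. The vector $\theta$ is common to all $m$ experiments, while the network and its initial state may change between them. The task is to find $\operatorname{supp}\theta$. For linear terms $g_j(X)=X^j$, this is the set of causal parents of $Y$.

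**The capacity of an experiment.** Let experiment $e$ have collision rate $\Lambda_e$ and duration $T_e>0$, and put $\tau_e=\Lambda_eT_e$. With $\mathbf K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2s)^{-1/2}ds$, define

$$c(\tau):=\frac{\mathbf K(\sqrt{1-\kappa^2})}{\pi\,\mathbf K(\kappa)}\quad\text{with }\kappa=\frac1{2e^\tau-1},\qquad c_e:=c(\tau_e),\qquad C:=\sum_{e=1}^mc_e.\tag*{[3]}$$

We call $c_e$ the capacity of the experiment. Standard bounds on elliptic integrals give $2\tau/\pi^2\le c(\tau)\le2(\tau+\log8)/\pi^2$. For example, $c(1)\approx0.58$.

**Every rate law has a short, nearly invariant substitute.** For every $\lambda\ge0$, one can keep at most $C\lambda+m$ of the true terms and refit their coefficients, without changing signs, so that $\dot Y$ changes by at most $240(C\lambda+2)^2e^{-\lambda}\|\theta\|_1$ in all experiments (Theorem 1). A long rate law may therefore be the only exactly invariant one, but a proper submodel is always invariant up to an exponentially small error.

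**Two sharp thresholds.** Fix $m$, the collision rates and the durations, and let the number $N$ of noisy measurements grow. Assume that $Y$ does not act back on $X$.

Suppose first that $\theta$ has at most $p$ nonzero entries, of either sign and with unknown magnitudes in $[p^{-2},1]$. The largest $p$ for which some choice of networks and terms allows consistent recovery is

$$p=\big(\tfrac12+o(1)\big)\,C\log N\tag*{[4]}$$

(Theorem 2). This holds for any number of candidate terms between $p$ and $N^{o(1)}$.

Suppose instead that each of $p$ candidate terms is either absent or present with coefficient one. Then the threshold is

$$p=\Big(\frac1{8\log2}+o(1)\Big)\,C(\log N)^2\tag*{[5]}$$

(Theorem 3). Thus unknown rate constants, rather than the number of candidate structures, cause the limit [4].

**Experiments versus replicates.** For $m$ experiments with the same $\tau$, equation [4] says that the most favorable networks need

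$$N=\exp\Big(\frac{(2+o(1))\,p}{m\,c(\tau)}\Big)$$

measurements. To leading order in the exponent, halving the number of experiments squares the number of measurements. At $\tau=1$, the growth factor per term is about $31$ with one experiment and about $2$ with five.

**The extremal network.** Both thresholds are attained by variants of the network in which a molecule labeled $i$ takes the label $i+j$ when it meets a molecule labeled $j$. Our estimator is not told the network. Like CausalKinetiX, it smooths the data and models only the target equation. Neither ignorance of the covariate dynamics nor noise in the covariates therefore changes the constants.

## Discussion

When the covariates obey [1] and the collision rates, durations and number of experiments are fixed, no consistency theorem can hold uniformly over rate laws longer than [4]. The restriction comes from the chemistry. Arbitrary smooth covariates could be $p$ pulses with disjoint supports, and polynomially many measurements in one experiment would then suffice.

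The thresholds describe the best case, and a given network may be far less informative. The fastest reaction determines $\Lambda$, so the bounds can be loose for stiff systems. They pose no obstacle to the three-term model that Pfister et al. fit to metabolic data. Our extremal networks contain auxiliary species that are not candidate parents, and we do not claim that the CausalKinetiX score itself attains the thresholds.

Theorem 1 allows the target to be part of the network. The statistical results assume that the covariate trajectories do not depend on $\theta$. They do not cover methods that exploit rate constants shared between the target equation and other equations.

## Methods

### Reaction networks

Suppose that the species have positive molecular masses and that no reaction increases the total mass. We add an inert species that collects lost mass and makes the total mass the same in all experiments. Passing to mass fractions $X^i$ only rescales the coefficients in [2].

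Each reaction distributes the mass of its reactants among its products in fixed proportions. Mass therefore flows from species $i$ to species $k$ at a rate $\sum_ja_{ij}^kX^iX^j$ with $a_{ij}^k\ge0$. This includes first-order reactions, because $\sum_jX^j=1$. Let $\delta_i$ denote the vertices of $\Delta$. For any $\Lambda\ge\max_{i,j}\sum_ka_{ij}^k$, we obtain [1] by setting

$$Q(\delta_i,\delta_j):=\delta_i+\Lambda^{-1}\sum_ka_{ij}^k(\delta_k-\delta_i).$$

One may read $Q(\delta_i,\delta_j)$ as the distribution of what $i$ becomes on meeting $j$. Conversely, every system [1] is realized by reactions $i+j\to k+j$ among species of equal mass.

### Data and procedures

In every experiment $Y_0=0$. A *measurement* selects an experiment $e$ and a time in $[0,T_e]$. It returns the target and the covariates occurring in the candidate terms, each with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. There may be any finite number of further, hidden species. With $R$ replicates at $L$ time points per experiment, $N=mRL$.

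A *procedure* takes at most $N$ measurements and returns a set $\hat S$. When it first uses experiment $e$, it chooses the map $Q$ and the initial state for that experiment. All its choices may depend on earlier measurements and on independent randomness. Since the procedure knows the covariate trajectories, only the target measurements carry information about $\theta$. Any estimator applied to data from given networks is a special case.

### Adder networks

The *adder network* has species $A_1,\dots,A_{J+1}$ and starts with all mass in $A_1$. On meeting $A_j$, the species $A_i$ becomes $A_{\min(i+j,J+1)}$. For $n\le J$, the mass fraction of $A_n$ is

$$W_n(t):=(1-u)u^{n-1},\qquad u=1-e^{-\Lambda t}\tag*{[6]}$$

(Lemma 5). Up to normalization and a change of time, this is the classical solution of Smoluchowski's coagulation equation with constant kernel. We always take $J$ to be at least the largest label used.

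### Estimator

The upper bounds use linear terms, a parameter class $\Theta\subseteq[-1,1]^q$ and a tolerance $\varepsilon$. For a collection $h=(h_e)$ of functions on the intervals $[0,T_e]$, put

$$\|h\|_*:=\max_e\big(\|h_e\|_\infty+\|\dot h_e\|_\infty/\Lambda_e\big).$$

**(E1)** *Measure.* In each experiment, use $L=\lceil(\log N)^3\rceil$ equally spaced times, including the endpoints. Average $\lfloor N/(mL)\rfloor$ replicates at each time.

**(E2)** *Smooth.* For each observed variable and experiment, fit a polynomial of degree at most $\lceil(\log N)^{4/3}\rceil$ that minimizes the largest deviation from the averages. Call the fits $\hat X^j$ and $\hat Y$.

**(E3)** *Select.* Return the support of a sparsest $\theta'\in\Theta$ with $\|\frac d{dt}\hat Y-g_{\theta'}(\hat X)\|_*\le\varepsilon/2$. Return the empty set if there is none.

# Supplementary Information

Part A states the results precisely, and Part B proves them. Logarithms are natural unless a base is shown.

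## A. Statement of the results

**Theorem 1 (pruning).** *Consider any $m$ experiments satisfying [1], any $\theta\in\mathbb R^q$ and any $\lambda\ge0$. There is a $\theta'$ with at most $C\lambda+m$ nonzero entries, each having the sign of the corresponding entry of $\theta$, such that $\|\theta'\|_1\le\|\theta\|_1$ and, in every experiment $e$,*

$$\sup_{t\in[0,T_e]}|g_{\theta'}(X_t)-g_\theta(X_t)|\le240\,(c_e\lambda+2)^2e^{-\lambda}\|\theta\|_1.$$

For the next two theorems, the data are as in Methods. The quantities $m,\Lambda_e,T_e,\sigma$ and $\eta\in(0,1)$ are fixed, $N\to\infty$, and everything else may depend on $N$. For $1\le p\le q$, let

$$\Theta(p,q):=\big\{\theta\in\mathbb R^q:\ |\operatorname{supp}\theta|\le p,\ \ p^{-2}\le|\theta_j|\le1\text{ for }j\in\operatorname{supp}\theta\big\}.$$

We assess a procedure by

$$\operatorname{Success}_N(\Theta):=\inf_{\theta\in\Theta}\mathbb P_\theta(\hat S=\operatorname{supp}\theta).$$

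**Theorem 2 (unknown rate constants).**

*(a) If $p\ge\frac{1+\eta}2C\log N$, then $\operatorname{Success}_N(\Theta(p,q))\to0$ for all candidate terms and all procedures.*

*(b) If $p\le\frac{1-\eta}2C\log N$, $q=p$ and $g_j(X)=X^j$, there are deterministic networks and initial states for which (E1)–(E3) achieves $\operatorname{Success}_N(\Theta(p,q))\to1$.*

*(c) The conclusion of (b) extends to $p\le q\le N^{o(1)}$ with networks drawn at random before any measurement. The probability then includes this draw.*

**Theorem 3 (known rate constants).** *Let $q=p$.*

*(a) If $p\ge\frac{1+\eta}{8\log2}C(\log N)^2$, then $\operatorname{Success}_N(\{0,1\}^p)\to0$ for all candidate terms and all procedures.*

*(b) If $p\le\frac{1-\eta}{8\log2}C(\log N)^2$ and $g_j(X)=X^j$, there are deterministic networks and initial states for which (E1)–(E3) achieves $\operatorname{Success}_N(\{0,1\}^p)\to1$.*

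All upper bounds use the tolerance $\varepsilon=N^{-1/2+\eta/20}$.

## B. Proofs

### B.1 Intermediate results

Lemmas 4–7 concern one experiment, so we drop the index $e$. The variable $u=1-e^{-\Lambda t}$ ranges over $[0,r]$, where $r=1-e^{-\tau}$. For $a\in[0,r]$, put $b_a(u):=(u-a)/(1-au)$. Norms and distances of functions refer to the supremum norm on $[0,T]$.

**Lemma 4 (Zolotarev).** *For every integer $k\ge0$,*

$$e^{-k/c}\le\min_{a_1,\dots,a_k\in[0,r]}\ \max_{u\in[0,r]}\ \prod_{i=1}^k|b_{a_i}(u)|\le2e^{-k/c}.$$

**Proof.** The case $k=0$ is trivial. The substitution $x=(1-u)/(1+u)$ maps $[0,r]$ onto $[\kappa,1]$ and turns $|b_{a_i}(u)|$ into $|x-x_i|/(x+x_i)$.

The Zolotarev number $Z_k$ is the infimum of $\sup_{[\kappa,1]}|f|/\inf_{[-1,-\kappa]}|f|$ over rational functions $f$ of degree at most $k$. It is attained by a product $\prod_i(x-x_i)/(x+x_i)$ with all $x_i\in[\kappa,1]$ (Akhiezer, 1990, §§50–51). The minimum in the lemma therefore equals $\sqrt{Z_k}$. Finally, $e^{-2k/c}\le Z_k\le4e^{-2k/c}$ by Beckermann and Townsend (2017, equations (3.1)–(3.2) and Corollary 3.2). ∎

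**Lemma 5 (Wild's sum).** *Every solution of [1] with $X_0\in\Delta$ has the form $X_t=\sum_{n\ge1}W_n(t)\xi_n$ with $\xi_n\in\Delta$. Hence $X_t=\Phi(u)$, where $\Phi$ is analytic in the unit disc and*

$$\|\Phi(u)\|_1\le\frac{|1-u|}{1-|u|}.\tag*{[7]}$$

*In the adder network, $\xi_n=\delta_n$ for $n\le J$.*

**Proof.** Put $\xi_1=X_0$ and $\xi_n=\frac1{n-1}\sum_{i=1}^{n-1}Q(\xi_i,\xi_{n-i})$. By induction, $\xi_n\in\Delta$. The series $G(u)=\sum_n\xi_nu^{n-1}$ converges in the disc and satisfies $G'=Q(G,G)$. For $\Phi=(1-u)G$, the identity $\dot u=\Lambda(1-u)$ gives

$$\tfrac d{dt}\Phi=\Lambda\big((1-u)^2Q(G,G)-(1-u)G\big)=\Lambda\big(Q(\Phi,\Phi)-\Phi\big).$$

Uniqueness of solutions yields $X_t=\Phi(u)$. The bound [7] follows from $\|\xi_n\|_1=1$, and the last claim follows from the recursion. ∎

The next lemma drives all the lower bounds.

**Lemma 6.** *For every network, initial state and integer $k\ge0$, there is a subspace $V_k\subseteq\mathbb R^q$ of codimension at most $k$ such that*

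$$\|g_v(X)\|_\infty\le240\,(k+1)^2e^{-k/c}\|v\|_\infty\qquad\text{for all }v\in V_k.$$

**Proof.** Let $B=\prod_ib_{a_i}$ be a minimizer in Lemma 4. Let $V_k$ consist of those $v$ for which $h=g_v\circ\Phi$ vanishes at $a_1,\dots,a_k$, counted with multiplicity. These are $k$ real linear conditions. Fix $v\in V_k$ with $\|v\|_\infty\le1$. Then $h/B$ is analytic in the unit disc.

Consider the convex domain

$$\Omega:=\Big\{u\in\mathbb C:\ 1-|u|^2>\frac{|1-u|}{4(k+1)}\Big\}.$$

It contains $[0,r]$, and its closure meets the unit circle only at $1$. On $\overline\Omega\setminus\{1\}$, the bound [7] gives $\|\Phi\|_1\le8(k+1)$. Since the monomials are distinct,

$$|h|\le\|\Phi\|_1+\|\Phi\|_1^2\le72(k+1)^2.$$

For $a\in[0,1)$ and $|u|\le1$, we have $1-a^2\le2|1-au|$ and $|1-u|\le2|1-au|$. Thus, on $\partial\Omega$,

$$1-|b_a(u)|^2=\frac{(1-a^2)(1-|u|^2)}{|1-au|^2}\le\frac1{k+1},$$

and so $|B|^2\ge(1-\frac1{k+1})^k\ge e^{-1}$ there.

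The function $h/B$ is bounded on $\Omega$, because $|B(u)|\to1$ as $u\to1$. The maximum principle for bounded functions allows one exceptional boundary point, so $|h/B|\le72\sqrt e\,(k+1)^2$ on $\Omega$. On $[0,r]$ we have $|B|\le2e^{-k/c}$, and $144\sqrt e<240$. ∎

The adder network attains this exponential rate. Put

$$w_k:=\frac{e^{-k/c}}{3e^{2\tau}(k+1)^2},\qquad k\ge0.$$

**Lemma 7.**

*(i) For every subspace $E\subset C[0,T]$ of dimension at most $k$, there is an $n$ with $\operatorname{dist}(W_n,E)\ge w_k$.*

*(ii) For every $k\ge1$, there are distinct labels $n_1,\dots,n_k$ such that*

$$\Big\|\sum_{i=1}^kv_iW_{n_i}\Big\|_\infty\ge\frac{w_{k-1}}k\,\|v\|_\infty\qquad\text{for all }v\in\mathbb R^k.$$

Since $\|W_n\|_\infty\le r^{n-1}$, all these labels are $O(k+1)$ for fixed $\tau$.

**Proof.** (i) Choose $a_0,\dots,a_k\in[0,r]$ to maximize $\prod_{i<l}|b_{a_l}(a_i)|$, and let $t_0,\dots,t_k$ be the corresponding times. By maximality, $B_i:=\prod_{l\ne i}b_{a_l}$ attains its largest modulus on $[0,r]$ at $a_i$. Lemma 4 gives $|B_i(a_i)|\ge e^{-k/c}$.

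There is a functional $\varphi(f)=\sum_{l=0}^k\alpha_lf(t_l)$ that vanishes on $E$ and has $\max_l|\alpha_l|=1$. Choose $i$ with $|\alpha_i|=1$, and write $B_i(u)=\sum_{n\ge0}\gamma_nu^n$. On the unit circle, $|B_i'|\le k(1+r)/(1-r)\le2ke^\tau$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_n|\gamma_n|\le1+\frac\pi{\sqrt6}\Big(\sum_nn^2\gamma_n^2\Big)^{1/2}\le3(k+1)e^\tau.$$

Now $(1-u)B_i=\sum_n\gamma_nW_{n+1}$, and this function vanishes at $t_l$ for $l\ne i$. Moreover, $|\varphi(f)|\le(k+1)\operatorname{dist}(f,E)$ for every $f$. Therefore

$$e^{-\tau}e^{-k/c}\le\big|\varphi\big((1-u)B_i\big)\big|\le3(k+1)^2e^\tau\sup_n\operatorname{dist}(W_n,E).$$

The supremum is attained because $\|W_n\|_\infty\to0$.

(ii) We use a maximal-volume argument (cf. Goreinov and Tyrtyshnikov, 2001). Let $D_k$ be the largest value of $|\det(W_{n_j}(t_i))_{i,j\le k}|$ over labels and times, and put $D_0=1$. The maximum exists because the determinant tends to zero uniformly when a label tends to infinity.

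Extend an optimal matrix of size $k-1$ by a label $n$ and a time $t$. Expansion along the new row shows that its determinant is $\pm D_{k-1}W_n(t)+f_n(t)$, where $f_n$ lies in the span of the $k-1$ previously chosen functions. By (i) and induction, $D_k\ge w_{k-1}D_{k-1}>0$.

Let $F$ be an optimal matrix of size $k$. By Cramer's rule, the entries of $F^{-1}$ have modulus at most $D_{k-1}/D_k\le1/w_{k-1}$. Hence $\|v\|_\infty\le k\|Fv\|_\infty/w_{k-1}$. The entries of $Fv$ are values of $\sum_iv_iW_{n_i}$, which proves (ii). ∎

We say that the experiments *separate* $\theta\in\Theta$ if $\|g_{\theta-\theta'}(X)\|_*\ge\varepsilon$ for every $\theta'\in\Theta$ with $\operatorname{supp}\theta'\ne\operatorname{supp}\theta$ and $|\operatorname{supp}\theta'|\le|\operatorname{supp}\theta|$.

**Lemma 8.** *Let $g_j(X)=X^j$, $q\le N^{o(1)}$, $\Theta\subseteq[-1,1]^q$ and $\varepsilon=N^{-1/2+\eta/20}$. Then (E1)–(E3) returns $\operatorname{supp}\theta$ with probability $1-o(1)$, uniformly over $\theta\in\Theta$ and over experiments that separate $\theta$.*

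**Proof.** By Gaussian tail bounds, with probability $1-o(1)$ every average in (E1) has error at most $N^{-1/2}(\log N)^3$. We work on this event.

Let $f$ be a covariate or the target in one experiment. We have $|g_\theta(x)|\le\|x\|_1$. By [7], $f$ is therefore analytic and bounded on a complex neighborhood of $[0,T]$, with neighborhood and bound depending only on $\Lambda$ and $T$. Its Chebyshev series converges geometrically on a fixed smaller neighborhood. Let $P$ be the truncation at degree $n=\lceil(\log N)^{4/3}\rceil$. For large $N$, Cauchy's estimates show that $f-P$ and its first two derivatives are at most $1/N$ in modulus on $[0,T]$.

By (E2), the polynomial $\psi=\hat f-P$ satisfies $|\psi|\le4N^{-1/2}(\log N)^3$ on the grid. Markov's polynomial inequality $\|\dot\psi\|_\infty\le2n^2\|\psi\|_\infty/T$ gives

$$\|\psi\|_\infty\le\max_{\rm grid}|\psi|+\frac{n^2}{L-1}\|\psi\|_\infty.$$

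As $n^2=o(L)$, we obtain $\|\psi\|_\infty\le N^{-1/2+o(1)}$. Two further applications of Markov's inequality give a bound of the same form for $\dot\psi$ and $\ddot\psi$.

For every $\theta'\in\Theta$, the criterion in (E3) therefore differs from $\|g_{\theta-\theta'}(X)\|_*$ by at most $(q+1)N^{-1/2+o(1)}<\varepsilon/2$. The true $\theta$ passes the test. By separation, every $\theta'$ with a different support of no larger size fails it. ∎

### B.2 Proof of Theorem 1

Apply Lemma 6 to experiment $e$ with $k=\lceil c_e\lambda\rceil$, and intersect the $m$ subspaces. This gives a subspace $V$ of codimension at most $C\lambda+m$ such that, in every experiment $e$,

$$\|g_v(X)\|_\infty\le240\,(c_e\lambda+2)^2e^{-\lambda}\|v\|_\infty\qquad(v\in V).\tag*{[8]}$$

We now argue as in Carathéodory's theorem. Among the vectors in $\theta+V$ that satisfy the sign and norm conditions, choose $\theta'$ with smallest support. Suppose that this support has more than $\operatorname{codim}V$ elements. Then it contains the support of a nonzero $v\in V$. Replacing $v$ by $-v$ if necessary, we may assume $\sum_j\operatorname{sign}(\theta_j')v_j\le0$.

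At least one summand is negative. Moving from $\theta'$ in direction $v$ until a coordinate first vanishes preserves the remaining signs and does not increase the $\ell_1$ norm. This contradicts the choice of $\theta'$.

Finally, $|\theta_j-\theta_j'|\le\max(|\theta_j|,|\theta_j'|)\le\|\theta\|_1$, so [8] gives the error bound. ∎

### B.3 Proof of Theorem 2

**Proof of (a).** The class $\Theta(p,q)$ grows with $p$. Setting the other coordinates to zero, we may therefore assume $q=p=\lceil\frac{1+\eta}2C\log N\rceil$. Put $\rho=\eta/12$.

We use the following prior. Include each index in $S$ independently with probability $1-\rho$. Set $\theta_S=z/\sqrt p$ with $z\sim\mathcal N(0,I_{|S|})$, and set the other coordinates to zero. Then

$$\mathbb P\big(\theta\notin\Theta(p,p)\big)\le p^{-1/2}+2pe^{-p/2}\to0.$$

It thus suffices to show that $\mathbb P(\hat S=S)\to0$ under this prior.

Let $\mathcal D$ consist of the target measurements $y$ and all randomness of the procedure, including the covariate noise. If measurement $i$ is taken in experiment $e_i$ at time $t_i$, put

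$$F_{ij}:=p^{-1/2}\int_0^{t_i}g_j\big(X^{(e_i)}_s\big)\,ds,\qquad j\in S.$$

Each row is determined by the earlier measurements and the procedure's randomness. So the likelihood is proportional to $\exp(-\|y-Fz\|_2^2/(2\sigma^2))$, also for adaptive designs. Given $S$ and $\mathcal D$, the vector $z$ is therefore Gaussian, with some mean $\hat z$ and covariance $\Sigma=(I+F^\top F/\sigma^2)^{-1}$.

**Claim 1:** *For large $N$, if $|S|\ge(1-2\rho)p$, then $\Sigma_{jj}\ge\rho/4$ for at least $\rho p/4$ indices $j\in S$.*

Use [8] for the realized networks, with $\lambda=\frac12(1+\eta/2)\log N$. For large $N$, we have $\operatorname{codim}V\le(1-3\rho)p$. The vectors in $V$ supported on $S$ thus form a space of dimension at least $\rho p$. On this space,

$$\|Fv\|_2^2\le N^{-\eta/2+o(1)}\|v\|_2^2\le\sigma^2\|v\|_2^2.$$

By the min–max principle, at least $\rho p$ eigenvalues of $\Sigma$ are at least $1/2$, so $\operatorname{tr}\Sigma\ge\rho p/2$. Since every $\Sigma_{jj}\le1$, Claim 1 follows.

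Write $\pi(\cdot\mid\mathcal D)$ for the posterior distribution of the support, and fix $M>1$.

**Claim 2:** *If in addition $\|\hat z\|_2^2\le Mp$, then $\pi(S\mid\mathcal D)\le\zeta:=8e^{16M/\rho^2}/(\rho^2p)$.*

At most $\rho p/8$ indices have $\hat z_j^2>8M/\rho$. By Claim 1, at least $\rho p/8$ indices therefore satisfy both $\Sigma_{jj}\ge\rho/4$ and $\hat z_j^2\le8M/\rho$.

The model $S\setminus\{j\}$ is obtained from $S$ by fixing $z_j=0$. The ratio of their marginal likelihoods is thus the posterior density of $z_j$ at zero divided by its prior density at zero (the Savage–Dickey identity; Dickey, 1971). For each of the above indices,

$$\frac{\pi(S\setminus\{j\}\mid\mathcal D)}{\pi(S\mid\mathcal D)}=\frac\rho{1-\rho}\,\Sigma_{jj}^{-1/2}\exp\Big(-\frac{\hat z_j^2}{2\Sigma_{jj}}\Big)\ge\rho\,e^{-16M/\rho^2}.$$

The posterior probabilities of the sets $S\setminus\{j\}$ sum to at most one. This proves Claim 2.

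By Jensen's inequality, $\mathbb E\|\hat z\|_2^2\le p$. Markov's inequality and the law of large numbers show that the hypotheses of both claims hold with probability at least $1-1/M-o(1)$. Since $\hat S$ is a function of $\mathcal D$,

$$\mathbb P(\hat S=S)\le\mathbb P\big(\pi(S\mid\mathcal D)>\zeta\big)+\mathbb E\Big[\pi(\hat S\mid\mathcal D)\,\mathbf 1_{\{\pi(\hat S\mid\mathcal D)\le\zeta\}}\Big]\le\frac1M+o(1)+\zeta.$$

Letting first $N$ and then $M$ tend to infinity proves (a).

**Proof of (b).** Put $\lambda=\frac12(1-\eta/4)\log N$ and $k_e=\lceil c_e\lambda\rceil$, so that $\sum_ek_e\ge p$. Give each experiment its own copy of the adder network, and leave the other copies empty in that experiment. In copy $e$, select $k_e$ species by Lemma 7(ii). Let $p$ of the selected species be the covariates. Then every $v\in\mathbb R^p$ satisfies

$$\|g_v(X)\|_*\ge\min_e\frac{e^{-\lambda}}{3e^{2\tau_e}k_e^3}\,\|v\|_\infty=N^{-1/2+\eta/8-o(1)}\|v\|_\infty.$$

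Two members of $\Theta(p,p)$ with different supports differ by at least $p^{-2}$ in some coordinate. For large $N$, the experiments therefore separate every $\theta$, and Lemma 8 proves (b).

**Proof of (c).** Keep $\lambda$ as in (b). For $\beta\in(0,1)$, put $k_e=\lceil c((1-\beta)\tau_e)\lambda\rceil$ and $K=\sum_ek_e$. By continuity of $c$, we can fix $\beta$ so small that $K\ge\frac12(1-\eta/2)C\log N$. Then

$$K=O(\log N),\qquad K-p\ge\tfrac14\eta\,C\log N.\tag*{[9]}$$

Choose labels $n_{e,1},\dots,n_{e,k_e}$ by Lemma 7(ii), applied with duration $(1-\beta)T_e$. Let $U$ be a $K\times q$ matrix of independent uniform variables on $[0,1]$, with rows indexed by the pairs $(e,i)$.

Experiment $e$ contains an adder network of mass $1-\beta$. It also contains reporter species $R_0,\dots,R_q$ of total mass $\beta$, all of it initially in $R_0$. The additional rules are as follows.

- An adder species is unchanged on meeting a reporter.
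- A reporter that meets $A_{n_{e,i}}$ becomes $R_j$ with probability $U_{(e,i),j}/q$ for $j=1,\dots,q$, and becomes $R_0$ otherwise.
- A reporter that meets any other species becomes $R_0$.

The mass fraction of $A_n$ is now $(1-\beta)W_n((1-\beta)t)$. Let the covariate $X^j$ be the mass fraction of $R_j$. By [1], the function $h=g_v(X)$ satisfies

$$h(t)+\frac{\dot h(t)}{\Lambda_e}=\frac{\beta(1-\beta)}q\sum_{i=1}^{k_e}(Uv)_{(e,i)}\,W_{n_{e,i}}\big((1-\beta)t\big)$$

in experiment $e$. Lemma 7(ii) and $q\le N^{o(1)}$ give

$$\|g_v(X)\|_*\ge N^{-1/2+\eta/8-o(1)}\|Uv\|_\infty.\tag*{[10]}$$

Fix $\theta\in\Theta(p,q)$ and put $\delta=N^{-\eta/16}$. Every support $S'$ in the definition of separation omits some $j\in\operatorname{supp}\theta$. Conditioning on all columns of $U$ except column $j$ shows that, for each fixed $\theta'$ supported on $S'$,

$$\mathbb P\big(\|U(\theta-\theta')\|_\infty\le2\delta\big)\le(4\delta p^2)^K.$$

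The cube $[-1,1]^{S'}$ has a $\delta/p$-net in the supremum norm with at most $(2p/\delta)^p$ points. Rounding $\theta'$ to this net changes $U\theta'$ by at most $\delta$ in that norm. There are at most $(q+1)^p$ supports. The probability that some competing $\theta'$ has $\|U(\theta-\theta')\|_\infty\le\delta$ is therefore at most

$$\Big(\frac{2p(q+1)}\delta\Big)^p(4\delta p^2)^K\le\big(8p^3(q+1)\big)^K\delta^{K-p}.$$

By [9], the logarithm of this bound is at most $o((\log N)^2)-\eta^2C(\log N)^2/64$. So the bound tends to zero, uniformly in $\theta$. Outside this event, [10] gives $\|g_{\theta-\theta'}(X)\|_*\ge N^{-1/2+\eta/16-o(1)}\ge\varepsilon$ for every competing $\theta'$. Lemma 8 completes the proof of Theorem 2. ∎

### B.4 Proof of Theorem 3

**Proof of (a).** Setting the other coordinates to zero, we may assume $p=\lceil\frac{1+\eta}{8\log2}C(\log N)^2\rceil$. Put $\delta=N^{-1/2}/\log N$.

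**Claim:** *There are numbers $M_e=\exp\big((c_e/8+o(1))(\log N)^2\big)$ with the following property. For every network and initial state in experiment $e$, the set $\{0,1\}^p$ can be partitioned into at most $M_e$ cells such that $\|g_{\theta-\theta'}(X)\|_\infty\le\delta$ whenever $\theta$ and $\theta'$ share a cell.*

By John's ellipsoid theorem, applied modulo the kernel of the seminorm $v\mapsto\|g_v(X)\|_\infty$, there is a $p\times p$ matrix $H$ with

$$\|g_v(X)\|_\infty\le\|Hv\|_2\le\sqrt p\,\|g_v(X)\|_\infty.$$

Let $s_0\ge\dots\ge s_{p-1}$ be its singular values. Lemma 6 and the min–max principle give $s_k\le240p^{5/2}e^{-k/c_e}$.

In the basis of left singular vectors, coordinate $k$ of $H\theta$ lies in $[-s_k\sqrt p,s_k\sqrt p]$. Divide this interval into at most $1+2ps_k/\delta$ pieces of length at most $\delta/\sqrt p$. The resulting boxes have Euclidean diameter at most $\delta$, and they define the cells. With $\lambda=\log(480p^{7/2}/\delta)=(\frac12+o(1))\log N$, the logarithm of their number is at most

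$$\sum_{k\ge0}\log\big(1+e^{\lambda-k/c_e}\big)=\tfrac12c_e\lambda^2+O(\lambda).$$

This proves the claim.

Now modify the data as follows. When the procedure first uses experiment $e$, form the partition for the network and initial state it has chosen, number the cells, and fix one representative of each. Generate all measurements of that experiment from the representative of the cell containing $\theta$.

Each conditional mean changes by at most $\delta\max_eT_e$. By the chain rule, the Kullback–Leibler divergence between the original and the modified data is at most $N\delta^2\max_eT_e^2/(2\sigma^2)=o(1)$. By Pinsker's inequality, the success probability changes by $o(1)$, uniformly in $\theta$.

Fix all noise variables and the randomness of the procedure. In the modified model, the output then depends on $\theta$ only through the cell numbers, one for each experiment used. It is therefore correct for at most $\prod_eM_e$ values of $\theta$. Averaging over $\theta$ gives

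$$\operatorname{Success}_N(\{0,1\}^p)\le2^{-p}\prod_eM_e+o(1)\to0.$$

**Proof of (b).** Put $\lambda=\frac12(1-\eta/4)\log N$, and again give each experiment its own adder network. In one experiment, use Lemma 7(i) repeatedly to choose labels $n_0,n_1,\dots$ with

$$\operatorname{dist}\big(W_{n_k},\operatorname{span}(W_{n_0},\dots,W_{n_{k-1}})\big)\ge w_k.$$

Put $\ell_k=\lfloor\log_2(w_ke^\lambda)\rfloor$, and keep the finitely many $k$ with $\ell_k\ge1$.

Split $A_{n_k}$ into $\ell_k+1$ species that all react as $A_{n_k}$ does. They are produced, and initialized, in the proportions $2^{-1},2^{-2},\dots,2^{-\ell_k},2^{-\ell_k}$. The network still has the form [1] with the same collision rate. The first $\ell_k$ of these species have mass fractions $2^{-i}W_{n_k}$, $i=1,\dots,\ell_k$, and are available as covariates. Experiment $e$ thus provides

$$\sum_k\ell_k=\frac{c_e\lambda^2}{2\log2}-O(\lambda\log\lambda)$$

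covariates. Since $(1-\eta/4)^2>1-\eta$, the experiments together provide at least $p$ for large $N$. We treat any surplus as hidden.

Let $\theta\ne\theta'$ in $\{0,1\}^p$, and take an experiment containing a covariate on which they differ. In that experiment,

$$g_{\theta-\theta'}(X)=\sum_k\alpha_kW_{n_k},\qquad\alpha_k\in2^{-\ell_k}\mathbb Z.$$

Finite binary expansions are unique, so some $\alpha_k$ is nonzero. For the largest such $k$,

$$\|g_{\theta-\theta'}(X)\|_\infty\ge2^{-\ell_k}w_k\ge e^{-\lambda}\ge\varepsilon.$$

The experiments therefore separate every $\theta$, and Lemma 8 completes the proof of Theorem 3. ∎
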